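# Between-Site Heterogeneity Makes Private One-Shot Federated Inference Possible for Logistic Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private one-shot inference for linear mixed models relies on a likelihood that depends on each site only through Gram matrices. The logistic likelihood has no such reduction. This study shows that one noisy Gram matrix and one noisy count per site nevertheless suffice for the random-intercept logistic model with an unknown covariate distribution. With $p$ covariates and $K\ge p^7$ sites, an explicit estimator has a privacy cost of the same form as in the linear model and is asymptotically normal. Only polylogarithmically many patients are needed per site. The estimator exploits the variation of the random intercept, and this variation is proved to be indispensable. Suppose that $K$ is polynomial in $p$ and that each site has $n\le p^{1-\eta}$ patients. Then a consistent private one-shot estimator exists if and only if the between-site variance is positive and $n\to\infty$. If that variance is zero, no bounded number of rounds suffices, and polynomial accuracy takes $\Theta(\log\log p)$ rounds.

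## 1 Introduction

A hospital with fewer patients than covariates cannot fit a regression model on its own. For a continuous outcome, this does not obstruct federated inference, because the normal equations of all hospitals can be added. For a binary outcome, the score is nonlinear in the unknown coefficients, and a hospital does not know where to evaluate it. However, the logistic function $g(t)=1/(1+e^{-t})$ satisfies
$$\int_{-\infty}^{\infty}\{g(t+b)-g(b)\}\,db=t .$$
Integration over the intercept thus undoes the link. In a mixed model, the sites supply a continuum of intercepts. Heterogeneity, usually treated as a nuisance, may therefore replace communication.

For linear mixed models, Luo et al. (2022) recovered the pooled likelihood from one round of quadratic summaries. Hanada, Shimokawa and Maruo (2026) added differential privacy (DP) and established inference with many small sites. Federated methods for generalized linear mixed models iterate (Yan et al., 2023) or fit pseudo-data that match low-order moments (Limpoco et al., 2025). For private M-estimation, Auddy et al. (2026) obtain nearly optimal rates with logarithmically many rounds, or with two rounds when sites are large.

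In one-round local DP, least squares is tractable (Smith et al., 2017). Known guarantees for logistic regression need a sample size quasi-polynomial in the accuracy (Zheng et al., 2017), or Gaussian-type covariates and public data (Wang et al., 2019). Dagan and Feldman (2020) proved exponential one-round lower bounds for large-margin classification and certain convex losses, and asked about protocols with few rounds. These results leave open whether a mixed model for binary outcomes can be fitted privately, in one round, from polynomially many small sites.

This study makes three contributions.

1. An exact identity recovers all parameters of the random-intercept logistic model from the expected Gram matrices of the cases (Theorem 1).
2. A private one-shot estimator based on this identity is shown to have the usual privacy cost and a normal limit (Theorem 2).
3. Both heterogeneity and growing site sizes are shown to be necessary for every private one-shot protocol. The number of rounds needed without heterogeneity is determined up to a constant factor (Theorems 3 and 4).

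The random intercept acts as a special regressor in the sense of Lewbel (2000), except that it is unobserved. The usual special-regressor estimator is generally irregular (Khan and Tamer, 2010); the identity below avoids this problem by using bounded weights. The construction also borrows complex-shift corrections (Stefanski, 1989) and deconvolution kernels (Stefanski and Carroll, 1990). The lower bounds build on moment matching along hidden directions (Diakonikolas et al., 2017; Dagan and Feldman, 2020) and on the simulation of private messages (Kasiviswanathan et al., 2011).

Section 2 gives the model and the identity. Section 3 describes the mechanism and the estimator. Section 4 states the asymptotic results, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Exact reconstruction for logistic mixed models

### 2.1 Model

There are $K$ sites with $n$ patients each, and $N=Kn$. The covariates $x_{ki}\in\mathbb R^p$ are independent draws from an unknown distribution $\mu$. The site effects $z_k$ are independent standard normal variables, independent of the covariates. Given these, the binary outcomes are independent, with
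$$P(y_{ki}=1\mid x_{ki},z_k)=g(x_{ki}^\top\beta+\tau z_k). \tag{1}$$
The following assumptions are used.

- **(A1)** Under $\mu$, $\|x\|^2\le 2p$ almost surely, $E[xx^\top]\succeq I/2$, and $Ee^{v^\top x}\le 4e^{\|v\|^2}$ for all $v$.
- **(A2)** $\|\beta\|\le B$ for a fixed $B>0$.
- **(A3)** $\tau\in[\tau_-,\tau_+]$ for known constants $0<\tau_-\le\tau_+$.

The covariates may be discrete or continuous and may include an intercept. The standard normal distribution function and density are $\Phi$ and $\phi$. Matrix norms are operator norms unless stated otherwise. The positive constants $c,C$ depend only on quantities declared fixed.

### 2.2 Reconstruction from the Gram matrix of the cases

Put $\tilde x=(1,x^\top)^\top$ and
$$M(z)=E[y\,\tilde x\tilde x^\top\mid z].$$
The top-left entry $r(z)$ is the event rate at a site with effect $z$. Let $G$ be the distribution function of $r_k=r(z_k)$. Since $r$ is strictly increasing, $G(r_k)=\Phi(z_k)$. The rank of a site's event rate therefore reveals its effect, whatever $\mu$ and $\beta$ are.

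For $j=0,1,2$ and $0\le t\le 2/\tau_-$, define the real functions
$$F_j(v)=v^j e^{-\cosh(\tau_-v/6)},\qquad f_{j,t}(v)=\frac12\int_{-1}^1F_j(v+i\pi tu)\,du,\qquad \psi_{j,t}(\Phi(z))=-\frac{f_{j,t}'(z)}{\phi(z)},$$
with $\psi_{j,t}=0$ outside $(0,1)$. These known weights give the matrices
$$H_j(t)=E\big[\psi_{j,t}(G(r_k))\,M(z_k)\big].$$
Let $A(t)$ be the lower-right $p\times p$ block of $H_0(t)$. Let $a(t)$ consist of the last $p$ entries of the first column of $H_1(t)$, and let $\alpha(t)$ be the top-left entry of $H_2(t)$. Set
$$Q(t)=\alpha(t)-a(t)^\top A(t)^{-1}a(t).$$

**Theorem 1 (Exact reconstruction).** *Assume (A1)–(A3) and put $s=1/\tau$. For $0\le t\le s$, one has $A(t)\succeq cI$ and $Q(t)\ge c(s-t)$. Moreover, $Q(s)=0$. Hence $s$ is the smallest zero of $Q$, and*
$$\tau=1/s,\qquad \beta=-A(s)^{-1}a(s)/s .$$

The model is thus solved by one scalar root search and one weighted least-squares equation.

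## 3 Differentially private one-shot estimation

### 3.1 DP mechanism

Throughout, $\varepsilon>0$ is fixed and $\delta=1/N$. Two site datasets are adjacent if they differ in one patient's record.

**Definition 1.** An *$R$-round protocol* starts from public randomness $\Pi_0$. In round $l$, the sites independently draw messages, each from a distribution determined by its own data and the transcript $\Pi_{l-1}$. Appending the messages gives $\Pi_l$, and the estimator is a function of $\Pi_R$. The protocol is *one-shot* if $R=1$. It is *private* if
$$P(\Pi_R\in\mathcal S\mid \mathcal D)\le e^\varepsilon P(\Pi_R\in\mathcal S\mid \mathcal D')+\delta$$
for every site, all adjacent datasets $\mathcal D,\mathcal D'$ of that site, all measurable $\mathcal S$, and every rule generating the other sites' messages from the past transcript.

Message size and computation are unrestricted, and a site may reuse its data in every round.

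For the proposed mechanism, assume without loss of generality that $\varepsilon\le1$. Put $\lambda=n/2$. Site $k$ draws $m_k\sim\mathrm{Poisson}(\lambda)$ and computes
$$Y_k=\sum_{i\le m_k\wedge n}y_{ki},\qquad S_k=\sum_{i\le m_k\wedge n}y_{ki}\tilde x_{ki}\tilde x_{ki}^\top .$$
It releases
$$\tilde Y_k=Y_k+\frac2\varepsilon\xi_k,\qquad \tilde S_k=S_k+\sigma_{DP}\frac{U_k+U_k^\top}2,\qquad \sigma_{DP}=\frac{12p\sqrt{2\log(1.25/\delta)}}{\varepsilon},$$
where $\xi_k$ is standard Laplace and $U_k$ has independent standard normal entries.

Given $m_k$, the count has sensitivity $1$ and the matrix has Frobenius sensitivity at most $2(1+2p)\le6p$. The Laplace mechanism, the Gaussian mechanism and composition show that the release is private (Dwork and Roth, 2014, Theorems 3.6, A.1 and 3.16). Sites with more than $n$ patients can use the same mechanism.

### 3.2 Proposed estimator

The observed count is a noisy proxy for $\lambda r_k$. The server removes the resulting bias by deconvolution. Put
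$$q=\frac{6\tau_+}{\tau_-},\qquad J=\Big\lfloor\min\big\{(n/18)^{1/(2q+4)},\ \log^2K\big\}\Big\rfloor,\qquad h=J^{-q-1},\qquad \mathcal I=[J^{-q},1-J^{-q}].$$
Let $\chi(\omega)=P(|h\omega+\upsilon_1+\dots+\upsilon_J|\le2J)$, where the $\upsilon_i$ are independent and uniform on $[-1,1]$. With $\zeta=\log(1+i\omega/\lambda)$, define
$$\varphi_k(\omega)=\Big(1-\frac{4\zeta^2}{\varepsilon^2}\Big)e^{\zeta\tilde Y_k},\qquad \Psi_k(\omega)=\frac{\varphi_k(\omega)}{\lambda+i\omega}\,\tilde S_k,$$
$$\hat G_k(r)=\frac12-\frac1{2\pi}\int\frac{\operatorname{Im}\{e^{-i\omega r}\varphi_k(\omega)\}}{\omega}\chi(\omega)\,d\omega,\qquad \hat D_k(r)=\frac1{2\pi}\int e^{-i\omega r}\Psi_k(\omega)\chi(\omega)\,d\omega .$$
Let $\hat G$ and $\hat D$ be the averages over sites, and set
$$\hat H_j(t)=\int_{\mathcal I}\psi_{j,t}(\hat G(r))\,\hat D(r)\,dr .$$
Each $\hat H_j(t)$ is a linear combination of the released matrices with scalar weights.

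Form $\hat A,\hat a,\hat\alpha,\hat Q$ as in Section 2.2, and let $\hat s$ be the smallest zero of $\hat Q$ in $(0,2/\tau_-]$. The estimator $\hat\theta$ of $\theta=(\beta^\top,\tau)^\top$ is given by
$$\hat\tau=1/\hat s,\qquad \hat\beta=-\hat A(\hat s)^{-1}\hat a(\hat s)/\hat s .$$
If these quantities are undefined, set $\hat\theta=0$.

## 4 Asymptotic theory

### 4.1 Accuracy and inference

**Theorem 2.** *Consider any sequence of models satisfying (A1)–(A3), with $K\to\infty$, $K\ge p^7$ and $n\to\infty$. Then*
$$\|\hat\theta-\theta\|=O_P\left\{\Big(1+\frac{\sigma_{DP}}n\Big)\sqrt{\frac pK}+e^{-n^c}\right\}.$$
*If $n\ge18(\log K)^{4q+8}$, the last term can be omitted. If in addition $n\le p$, then for any sequence of unit vectors $v$ there are numbers $\varsigma\asymp\sigma_{DP}/n$ such that*
$$\sqrt K\,v^\top(\hat\theta-\theta)/\varsigma\xrightarrow{d}N(0,1).$$

The squared error due to privacy is $O_P\{(p/n^2)\,\sigma_{DP}^2/K\}$. This has the form found by Hanada et al. (2026) for linear mixed models, although each site may have far fewer patients than covariates.

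Confidence intervals require no further release. The server can divide the sites into a fixed number of equal groups and compute one estimate per group. The Student interval based on these independent, asymptotically normal estimates is asymptotically valid.

### 4.2 Necessity of heterogeneity and of growing sites

Fix $\kappa\ge7$ and $\eta\in(0,1)$. The suprema below are over $(\mu,\beta)$ satisfying (A1)–(A2). The protocol may know $\tau$.

**Theorem 3 (Homogeneous sites).** *Let $\tau=0$, $K\le p^\kappa$ and $n\le p^{1-\eta}$. For all large $p$ and all $1\le R\le\log\log p$, every private $R$-round protocol satisfies*
$$\sup P\big\{\|\hat\beta-\beta\|\ge\exp(-C^R)\big\}\ge1/4 .$$
*If also $K\ge p^7$, then $\Theta(\log\log p)$ rounds are necessary and sufficient to attain error at most $p^{-1/4}$ with probability tending to one.*

The doubly exponential convergence of Newton's method therefore cannot be improved, apart from the base $C$, even in this correctly specified and well-conditioned model.

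**Theorem 4 (Bounded sites).** *Fix $\tau>0$ and $n$, and let $K\le p^\kappa$. For all large $p$, every private one-shot protocol satisfies $\sup P(\|\hat\beta-\beta\|\ge c)\ge1/4$.*

Theorems 2–4 together give the following characterization.

**Corollary 1.** *Fix $\tau\ge0$. Let $p\to\infty$, $p^7\le K\le p^\kappa$ and $n\le p^{1-\eta}$. A private one-shot estimator of $\beta$ that is uniformly consistent under (A1)–(A2) exists if and only if $\tau>0$ and $n\to\infty$.*

## 5 Conclusion

Noisy quadratic summaries support one-shot inference in the logistic mixed model, although they do not determine its likelihood. The random intercept supplies the information that would otherwise require repeated communication. In this sense, the mixed model is easier to federate than ordinary logistic regression.

Several limitations remain. The estimator relies on normal random intercepts and on a covariate distribution common to all sites. The exponents in the conditions on $K$ and $n$ are large and have not been optimized, and finite-sample performance has not been studied. Optimality of the power of $p$ in Theorem 2 is not claimed.

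## Appendix: Proofs

### A.1 Proof of Theorem 1

On the strip $|\operatorname{Im}v|\le2\pi/\tau_-$, one has $\operatorname{Re}\cosh(\tau_-v/6)\ge\frac12\cosh(\tau_-\operatorname{Re}v/6)$. Consequently, $f_{j,t}$ at $z$, $\psi_{j,t}$ at $\Phi(z)$, and their derivatives of any fixed order, including those in $t$, are bounded by
$$C\exp(-ce^{\tau_-|z|/6}). \tag{2}$$
In particular, $\psi_{j,t}(u)$ is smooth on $[0,2/\tau_-]\times\mathbb R$ with bounded derivatives. Since $\|M(z)\|\le C$, the matrices $H_j$ and their first two derivatives have bounded norms.

Put $\gamma=-\beta/\tau$ and $V=x^\top\gamma+s\ell$, where $\ell$ is an independent standard logistic variable. By (1), $M(z)=E[\tilde x\tilde x^\top1\{V\le z\}]$. Therefore
$$H_j(t)=-\int f_{j,t}'(z)M(z)\,dz=E[f_{j,t}(V)\tilde x\tilde x^\top].$$
By a contour shift, the Fourier transform of $f_{j,t}$ equals that of $F_j$ times $\sinh(\pi t\omega)/(\pi t\omega)$. This factor is the reciprocal of the characteristic function of $t\ell$. Hence $Ef_{j,t}(v+t\ell)=F_j(v)$.

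The logistic distribution is self-decomposable (Sim, 1993). Specifically, for $\varrho=t/s\in(0,1)$, $s\ell$ has the law of $t\ell+\ell_t$, where $\ell_t$ is independent of $\ell$ and has density
$$\frac{\sin\pi\varrho}{2\pi\varrho s\{\cosh(u/s)+\cos\pi\varrho\}}. \tag{3}$$
This follows from the classical integral
$$\int_{-\infty}^{\infty}\frac{\cos\omega u}{\cosh u+\cos\pi\varrho}\,du=\frac{2\pi\sinh(\pi\varrho\omega)}{\sin(\pi\varrho)\sinh(\pi\omega)} .$$
The case $t=0$ follows by continuity, and $\ell_s=0$. With $W_t=x^\top\gamma+\ell_t$, it follows that
$$H_j(t)=E[W_t^jF_0(W_t)\tilde x\tilde x^\top],\qquad 0\le t\le s .$$

By (A1) and Cauchy–Schwarz, there is a constant $C_1$ such that $P(|x^\top\gamma|\le C_1)\ge1/2$ and $E[(v^\top x)^2;\,|x^\top\gamma|\le C_1]\ge1/4$ for all unit $v$. Also, $E\ell_t^2\le E(s\ell)^2\le C$. Since $F_0>0$, this gives $A(t)\succeq cI$. Thus
$$Q(t)=\min_{b\in\mathbb R^p}E[F_0(W_t)(W_t-x^\top b)^2].$$
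At $t=s$, the minimum is zero and is attained at $\gamma$, so $\gamma=A(s)^{-1}a(s)$.

For $t<s$, the inequality $\sin\pi\varrho\ge\pi\varrho(1-\varrho)$ shows that (3) is at least $c(s-t)$ on $[-1,1]$. Restrict the expectation to $|x^\top\gamma|\le C_1$ and $|\ell_t|\le1$. Since $\int_{-1}^1(u-u_0)^2du\ge2/3$ for every $u_0$, it follows that $Q(t)\ge c(s-t)$. ∎

### A.2 Proof of Theorem 2

Put $\rho=1+\sigma_{DP}/n$ and $\Omega=3J/h$, so that $\Omega^2\le\lambda$. The function $\chi$ takes values in $[0,1]$, equals one for $|\omega|\le\Omega/3$, and vanishes for $|\omega|\ge\Omega$. It is the Fourier transform of $\Lambda_h=h^{-1}\Lambda(\cdot/h)$, where
$$\Lambda(u)=\frac{\sin2Ju}{\pi u}\Big(\frac{\sin u}u\Big)^J .$$
Hence $\int\Lambda=1$, and the moments of orders $1,\dots,J-2$ vanish. Moreover, $\int|u|^{J-1}|\Lambda|\le\pi^{-1}\int u^{-2}\sin^2u\,du=1$.

Define $D(r(z))=M(z)G'(r(z))$, and $D=0$ outside $(0,1)$. Then $H_j(t)=\int\psi_{j,t}(G)D\,dr$.

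**Lemma 1.** *The functions $G'$ and $\|D\|$ are bounded by $C$. Outside $\mathcal I$, $\psi_{j,t}(G)$ and its $t$-derivative are $O(e^{-cJ})$. On $\mathcal I$,*
$$|G*\Lambda_h-G|+\|D*\Lambda_h-D\|\le Ce^{-J}.$$

*Proof.* For $|\operatorname{Im}w|\le\pi/2$, one has $|g(w)|\le1$ and $|g'(w)|\le e^{-|\operatorname{Re}w|}$. By (A1), on the strip $|\operatorname{Im}z|<\pi/(2\tau)$ the function $M$ is holomorphic, $\|M(z)\|\le C$, and $|r'(z)|\le Ce^{-\tau|\operatorname{Re}z|}$. For real $z$, also $r'(z)\ge ce^{-\tau|z|}$. Integration gives
$$r'(z)\asymp\min\{r(z),1-r(z)\}\asymp e^{-\tau|z|}.$$
If $r(z)\notin\mathcal I$, then $e^{\tau_-|z|/6}\ge cJ$, and (2) gives the second assertion.

Fix a real $z_0$. On a disc of fixed small radius about $z_0$, Cauchy's estimate gives $|r'(z)-r'(z_0)|\le r'(z_0)/2$. Thus $r$ has a holomorphic inverse on a disc of radius $cr'(z_0)$ about $r(z_0)$. On that disc, the functions $G=\Phi(z)$, $G'=\phi(z)/r'(z)$ and $D=M(z)G'$ are bounded by $C$. This proves the first assertion.

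If $r(z_0)\in\mathcal I$, the radius is at least $r_*=cJ^{-q}$. Expand $G$ or $D$ about $r(z_0)$ to degree $J-2$. At every real displacement $u$, the remainder is at most $C(2|u|/r_*)^{J-1}$. For $|u|\le r_*/2$, this follows by summing the tail of the series. For larger $|u|$, bound the function and the Taylor polynomial separately. Integration against $\Lambda_h$ leaves at most $C(2h/r_*)^{J-1}\le Ce^{-J}$. ∎

**Lemma 2.** *For unit vectors $v,w$, $|\omega|\le\Omega$ and $r\in[0,1]$,*
$$\|\varphi_k(\omega)-1\|_{L^4}\le C\min(1,|\omega|),\qquad \|v^\top\Psi_k(\omega)w\|_{L^4}\le C\rho,$$
$$\|\hat G_k(r)\|_{L^4}+\|v^\top\hat D_k(r)w\|_{L^4}\le C\Omega\rho .$$
*Furthermore, uniformly in $r$ and $z_k$,*
$$E\hat G_k=G*\Lambda_h+O(e^{-J}),\qquad E[\hat D_k(r)\mid z_k]=M(z_k)\Lambda_h(r-r_k)+O(e^{-J}).$$

*Proof.* One has $0\le\operatorname{Re}\zeta\le1/(2\lambda)$ and $|\zeta|\le|\omega|/\lambda$. Hence
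$$|\varphi_k-1|\le C\min(1,|\omega|)\,e^{|\tilde Y_k|/\lambda}.$$
Since $Y_k\le m_k$, the last factor has a bounded eighth moment for large $n$. By (A1) and Minkowski's inequality, so does $v^\top S_kw/\lambda$. Hölder's inequality and integration over $\omega$ give the moment bounds.

Suppose now that the site used all $m_k$ patients of an infinite sample. Given $z_k$, its cases would form a Poisson process of total intensity $\lambda r_k$. Since $\lambda(e^\zeta-1)=i\omega$,
$$E[e^{\zeta Y_k}\mid z_k]=e^{i\omega r_k},\qquad E[e^{\zeta Y_k}S_k\mid z_k]=(\lambda+i\omega)M(z_k)e^{i\omega r_k}.$$
The factor $1-4\zeta^2/\varepsilon^2$ cancels the moment generating function of the Laplace noise, and $U_k$ has mean zero. Fourier inversion then gives both expectation formulas without error.

The moment bounds above also hold for the untruncated sample, which differs from the actual one with probability at most $e^{-cn}$. By Cauchy–Schwarz, truncation changes the expectations by at most $C\Omega e^{-cn}=O(e^{-J})$. ∎

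*Proof of Theorem 2.*

**Step 1: linearization.** Put $e_K=p\rho\Omega K^{-1/2}+e^{-cJ}$. Here $\rho\le Cp\sqrt{\log K}$, $\Omega$ is at most a power of $\log K$, and $K\ge p^7$. Therefore
$$e_K\to0,\qquad e_K^2=o(\rho K^{-1/2})+O(e^{-cJ}).$$
By Lemmas 1 and 2, the $L^2(\mathcal I)$ norms of $\hat G-G$ and $\|\hat D-D\|$ are $O_P(e_K)$. For the centered part of $\hat D$, this uses the Frobenius norm as an upper bound.

For $\psi=\psi_{j,t}$ or $\partial_t\psi_{j,t}$, Taylor's formula gives
$$\psi(\hat G)\hat D-\psi(G)D=\psi(G)(\hat D-D)+\psi'(G)(\hat G-G)D+O\big(|\hat G-G|^2+|\hat G-G|\,\|\hat D-D\|\big).$$
Hence $\hat H_j-H_j$ and its derivative are $O_P(e_K)$ uniformly in $t$, and
$$\hat H_j(s)-H_j(s)=\frac1K\sum_k(L_{jk}-EL_{jk})+O_P(e_K^2+e^{-cJ}),$$
where
$$L_{jk}=\int_{\mathcal I}\psi_{j,s}(G)\hat D_k\,dr+\int_{\mathcal I}\psi_{j,s}'(G)\hat G_kD\,dr. \tag{4}$$

Theorem 1 and smoothness give $A\succeq cI$ on $[0,s+c]$ and $Q'\le-c$ near $s$. Together with $Q(t)\ge c(s-t)$ for $t\le s$, this shows that $\hat s$ exists with probability tending to one and that $\hat s-s=O_P(e_K)$.

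Write $\gamma(t)=A(t)^{-1}a(t)$, and let $\Delta A,\Delta a,\Delta\alpha$ denote the estimation errors at $s$. Up to $O_P(e_K^2)$,
$$\begin{aligned}\hat s-s&=-(\Delta\alpha-2\gamma^\top\Delta a+\gamma^\top\Delta A\gamma)/Q'(s),\\ \hat A(\hat s)^{-1}\hat a(\hat s)-\gamma&=A(s)^{-1}(\Delta a-\Delta A\gamma)+\gamma'(s)(\hat s-s).\end{aligned} \tag{5}$$
Since $\beta=-\gamma/s$ and $\tau=1/s$, it follows that, in Euclidean norm,
$$\hat\theta-\theta=\frac1K\sum_k\Xi_k+o_P(\rho K^{-1/2})+O_P(e^{-cJ}). \tag{6}$$
The $\Xi_k$ are independent, identically distributed and centered. For unit $v$, $v^\top\Xi_k$ is a sum of boundedly many terms $v_1^\top(L_{jk}-EL_{jk})v_2$, with deterministic $v_1,v_2$ of bounded norm.

**Step 2: upper bound on the variance.** The function $\psi_{j,s}(G)$ is supported in $[0,1]$ and is Lipschitz by Lemma 1. By Cauchy–Schwarz and Plancherel's theorem, its Fourier transform has $L^1$ norm at most $C$. The part of this norm from $|\omega|>T$ is at most $CT^{-1/2}$.

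If the first integral in (4) is extended to $\mathbb R$, it equals the integral of this transform against $\chi\Psi_k/(2\pi)$. Its bilinear forms then have $L^2$ norm at most $C\rho$. The extension changes these norms by at most $C\Omega\rho e^{-cJ}=o(\rho)$.

For the second integral, Plancherel's theorem and Lemma 2 give
$$E\int(\hat G_k-E\hat G_k)^2dr\le C\int\frac{\min(1,\omega^2)}{\omega^2}\,d\omega\le C .$$
Thus $\varsigma^2:=E(v^\top\Xi_k)^2\le C\rho^2$. Summing over coordinates in (6) proves the error bound, because $e^{-cJ}=O(e^{-n^{c'}}+K^{-1})$ for some $c'>0$. If $n\ge18(\log K)^{4q+8}$, then $J=\lfloor\log^2K\rfloor$ and $e^{-cJ}=o(K^{-1/2})$.

**Step 3: lower bound on the variance.** The first integral in (4) equals $w_{jk}\tilde S_k/\lambda$, where the scalar $w_{jk}$ depends only on $\tilde Y_k$. Apply Lemma 2 to the top-left entry and use the Fourier tail bound of Step 2. Uniformly in $z_k$,
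$$E[w_{jk}Y_k/\lambda\mid z_k]=r_k\psi_{j,s}(\Phi(z_k))+o(1).$$
The leading term has second moment at least $c$. Indeed, $r\ge c$ on $[-1,1]$, and $f_{j,s}$ is analytic, nonconstant and continuous in $s\in[1/\tau_+,1/\tau_-]$. Since $E[Y_k^2\mid z_k]\le2\lambda^2$, conditional Cauchy–Schwarz gives $Ew_{jk}^2\ge c$.

The errors $\Delta\alpha$, $\Delta a$ and $\Delta A$ involve independent blocks of the Gaussian noise. By (5), the linear map from $(\Delta a,\Delta\alpha)$ to the error in $\theta$ has a bounded inverse. Conditioning on everything except $U_k$ therefore gives $\varsigma^2\ge c\sigma_{DP}^2/n^2$.

For $n\le p$, this yields $\varsigma\asymp\rho\asymp\sigma_{DP}/n$. By Lemma 2,
$$\frac{E(v^\top\Xi_k)^4}{K\varsigma^4}\le\frac{C\Omega^4}K\to0 .$$
Lyapunov's theorem and (6) complete the proof. ∎

### A.3 Lemmas for the lower bounds

Call a function *$d$-flat in $t\in\mathbb R^m$* if, for all values of its other arguments, it is orthogonal under $N(0,I_m)$ to every polynomial in $t$ of degree at most $d$. The next lemma is a version of the hidden-direction argument of Diakonikolas et al. (2017).

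**Lemma 3.** *Let $X$ be an $m\times p_0$ standard Gaussian matrix, independent of a random element $\xi$. Let $\Delta(t,\xi)$ be square integrable and $d$-flat in $t$, and let $|f|\le1$. Fix $\varrho\in(0,1)$ and put $e_0=e^{-p_0\varrho^2/4}$. For a uniformly distributed unit vector $u$, with probability at least $1-2e_0$,*
$$|E[\Delta(Xu,\xi)f(X,\xi)]|\le\|\Delta\|_{L^2}(\varrho^{d+1}+2e_0)^{1/2}.$$

*Proof.* Suppose that the expectation exceeds the bound on a set $\mathcal U$ of probability greater than $e_0$. Draw $u,u'$ independently and uniformly from $\mathcal U$. The spherical cap bound gives $P(|u^\top u'|>\varrho)\le2e^{-p_0\varrho^2/2}/e_0=2e_0$.

By the Hermite expansion, the inner product of $\Delta(Xu,\xi)$ and $\Delta(Xu',\xi)$ is at most $|u^\top u'|^{d+1}\|\Delta\|_{L^2}^2$. The average of $\Delta(Xu,\xi)$ over $\mathcal U$ thus has $L^2$ norm at most the stated bound. This contradicts Cauchy–Schwarz. Apply the same argument to $-f$. ∎

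**Lemma 4.** *Let the output distributions $\mathsf Q_o$ of a mechanism satisfy $\mathsf Q_o(\mathcal S)\le e^\varepsilon\mathsf Q_{o_0}(\mathcal S)+\delta$ for a fixed input $o_0$, all inputs $o$ and all $\mathcal S$. There are functions $0\le f_w(o)\le1$, determined by the mechanism, such that for every finite signed measure $\Delta$,*
$$\Big\|\int\mathsf Q_o\,\Delta(do)\Big\|_1\le e^\varepsilon\int\Big|\int f_w\,d\Delta\Big|\,\mathsf Q_{o_0}(dw)+\delta\|\Delta\|_1 .$$

*Proof.* Let $f_w(o)$ be the density at $w$ of $\min(\mathsf Q_o,e^\varepsilon\mathsf Q_{o_0})$ with respect to $e^\varepsilon\mathsf Q_{o_0}$. The remaining part of $\mathsf Q_o$ has mass at most $\delta$. ∎

The covariate laws constructed below have $E[xx^\top]=I$, satisfy $Ee^{v^\top x}\le3e^{\|v\|^2}$, and have density $p^{o(1)}$ or less relative to $N(0,I_p)$. Conditioning on $\|x\|^2\le2p$ gives (A1) and changes the law of the entire sample by at most $Ne^{-cp}=o(1)$. A protocol extends privately to unbounded covariates by replacing each oversized record with a fixed one. It therefore suffices to treat the unconditioned laws.

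### A.4 Proof of Theorem 3

Fix $d=\lceil8(\kappa+2)/\eta\rceil$.

**Lemma 5.** *Let $|b|\le1$, let $\vartheta>0$ be sufficiently small, and let $f:\mathbb R\to[-1,1]$ be measurable. There is a function $a$ supported in $[-1,1]$, with $|a|\le C\vartheta^{-(2d+1)}$, such that $a(t)$ and $f(t)+a(t)g(b+\vartheta t)$ are both $d$-flat.*

*Proof.* For polynomials $T_0,T_1$ of degree at most $d$, put $Z(t)=T_0(\vartheta t)+T_1(\vartheta t)g(b+\vartheta t)$. Let $\|T\|$ be the largest absolute value of their coefficients.

The function $(1+e^{b+w})\{T_0(w)+T_1(w)g(b+w)\}$ is annihilated by $\partial^{d+1}(\partial-1)^{d+1}$. It cannot vanish to order $2d+2$ at zero unless $T_0=T_1=0$. By compactness in $b$, the Taylor polynomial of $Z$ of degree $2d+1$ has a coefficient of size at least $c\vartheta^{2d+1}\|T\|$. The remainder on $[-1,1]$ is at most $C\vartheta^{2d+2}\|T\|$. Equivalence of norms on polynomials gives, on $[-1,1]$ with Gaussian weight,
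$$\|Z\|_2\ge c\vartheta^{2d+1}\|T\|,\qquad \|Z\|_\infty\le C\|Z\|_2 .$$
The functional $Z\mapsto-\int f(t)T_1(\vartheta t)\phi(t)\,dt$ therefore has norm at most $C\vartheta^{-(2d+1)}$. Its Riesz representative in this finite-dimensional space is the required $a$. It depends measurably on $b$ and linearly on $f$. ∎

*Proof of Theorem 3.*

**Step 1: a chain of logistic models.** Let $L=C_0R$, where $C_0$ is a large constant. Let $\nu$ be $1_{[-L,L]}$ plus the even polynomial of degree at most $d$, restricted to $[-1,1]$, that makes $\nu-1$ $d$-flat. The correction is $O(e^{-L})$. Thus $0\le\nu\le2$, $\nu\ge1/2$ on $[-1,1]$, and $\int|\nu-1|\phi\le Ce^{-L}$.

Take $R+1$ disjoint blocks of $p_0=\lfloor p/(R+1)\rfloor$ coordinates. Draw independent uniform unit vectors $u_l$, one in each block, and put
$$t_l=u_l^\top x,\qquad \vartheta_1=e^{-L},\qquad \vartheta_{l+1}=\vartheta_l^{2d+2},\qquad \beta_l=\sum_{j\le l}\vartheta_ju_j .$$
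Then $\|\beta_l\|\le B$. Let $P_l$ be the logistic model with coefficient $\beta_l$ and covariate density $w_l(t_1,\dots,t_l)$ relative to $N(0,I_p)$, defined recursively as follows.

Write $\bar w_l=\prod_{j\le l}\nu(t_j)$ and $w_1=\bar w_1$. Suppose that $|w_l-\bar w_l|\le\bar w_l/2$. Fix $t_1,\dots,t_{l-1},t_{l+1}$ in $[-L,L]$, and consider the function of $t_l$ given by
$$f=w_l\{g(x^\top\beta_{l+1})-g(x^\top\beta_l)\},\qquad |f|\le CL\vartheta_{l+1}\bar w_{l-1}.$$
After rescaling $f$, apply Lemma 5 with $\vartheta=\vartheta_l$ and $b=x^\top\beta_{l+1}-\vartheta_lt_l$. This gives $a_l$ with $|a_l|\le CL\vartheta_l\bar w_l$. Put $a_l=0$ for other values of the fixed variables, and set
$$w_{l+1}=\nu(t_{l+1})(w_l+a_l).$$
Since $CL\sum_l\vartheta_l\le1/2$, the induction hypothesis persists, and each $w_l$ is a probability density.

At $y=1$, the density of $P_{l+1}-P_l$ is
$$\nu(t_{l+1})\{f+a_lg(x^\top\beta_{l+1})\}+\{\nu(t_{l+1})-1\}w_lg(x^\top\beta_l).$$
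The first term is $d$-flat in $t_l$, and the second is $d$-flat in $t_{l+1}$. Since $a_l$ is flat in $t_l$, the same decomposition holds at $y=0$. Each term has $L^2$ norm at most $C2^R$ and $L^1$ norm at most $CLe^{-L}$.

Flatness gives $E[xx^\top]=I$. As $\nu$ is even, $\int e^{vt}\nu\phi\le1+2(e^{v^2/2}-1)\le e^{v^2}$. Together with $w_l\le\frac32\bar w_l$, this verifies the conditions listed in Appendix A.3.

**Step 2: simulated transcripts.** Fix $u=(u_1,\dots,u_{R+1})$. Let $\mathsf q^j_{kl}(\cdot\mid\Pi_{l-1})$ be the conditional law of site $k$'s message in round $l$ when its records are drawn from $P_j$. The likelihood of a transcript factorizes over sites. Hence this kernel does not depend on how the other sites generate messages from the past, and the sites' data remain independent given the transcript. Define three transcript laws.

- Under $\mathbb P$, all sites use $\mathsf q^{R+1}_{kl}$. This is the actual protocol on data from $P_{R+1}$.
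- Under $\mathbb S$, all sites use $\mathsf q^l_{kl}$ in round $l$. This law does not depend on $u_{R+1}$.
- For a fixed site $k$, under $\mathbb W^j$ that site has data from $P_j$, while the others behave as under $\mathbb S$.

Let $\mathrm{TV}_l$ denote the total variation distance between laws of $\Pi_l$. The key estimate is
$$E_u\mathrm{TV}_l(\mathbb W^l,\mathbb W^j)\le\varkappa:=CnR\big(2^Rp^{-\kappa-2}+\delta Le^{-L}\big),\qquad l<j\le R+1. \tag{7}$$

To prove (7), it suffices to consider $\Pi_{l-1}$ together with site $k$'s next message, since the other round-$l$ messages have the same kernels under both laws. This pair is a private function of site $k$'s data, and its mechanism depends on $u$ only through $u_1,\dots,u_{l-1}$.

Change the law of the $n$ records from $P_l$ to $P_j$ one at a time. At each change, condition on the other records and apply Lemma 4 to $\Delta=P_j-P_l$. This measure is a sum of at most $2R$ terms, each flat in one of $t_l,\dots,t_j$.

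Fix the other records, the output $w$ in Lemma 4, and $u_1,\dots,u_{l-1}$. Lemma 3 with $\varrho=p^{-\eta/4}$ gives
$$\Big|\int f_w\,d\Delta\Big|\le CR2^Rp^{-\kappa-2},$$
except on a set of $(u_l,\dots,u_{R+1})$ of probability at most $4Re_0$.

The law of the other records depends on $u$. However, its density is at most $2^{(R+3)n}$ relative to Gaussian covariates with independent uniform outcomes. The exceptional set therefore contributes at most
$$CR\,2^{(R+3)n}\exp(-p_0p^{-\eta/2}/4).$$
This is smaller than every power of $1/p$, because $n\le p^{1-\eta}$ and $R\le\log\log p$. Finally, $\delta\|\Delta\|_1\le C\delta RLe^{-L}$. Summing over the $n$ records proves (7).

**Step 3: summing over sites and rounds.** The laws $\mathbb S$ and $\mathbb W^l$ use the same kernels in round $l$, so $\mathrm{TV}_l(\mathbb S,\mathbb W^l)=\mathrm{TV}_{l-1}(\mathbb S,\mathbb W^l)$. Induction with (7) gives
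$$E_u\mathrm{TV}_{l-1}(\mathbb S,\mathbb W^l)\le(l-1)\varkappa .$$
Let $d_{kl}(\Pi_{l-1})$ be the total variation distance between $\mathsf q^l_{kl}$ and $\mathsf q^{R+1}_{kl}$. Its mean under $\mathbb W^l$ is at most $2\,\mathrm{TV}_l(\mathbb W^l,\mathbb W^{R+1})$. Hence $E_uE_{\mathbb S}d_{kl}\le(l+1)\varkappa$.

Couple $\mathbb P$ and $\mathbb S$ until their first disagreement. Since $N\le p^{\kappa+1}$ and $N\delta=1$,
$$E_u\mathrm{TV}_R(\mathbb P,\mathbb S)\le\sum_{k,l}E_uE_{\mathbb S}d_{kl}\le KR(R+1)\varkappa\le o(1)+CR^3Le^{-L}\le\frac18$$
for large $C_0$ and $p$.

Under $\mathbb S$, the estimator is independent of the sign of $u_{R+1}$. It therefore has error at least $\vartheta_{R+1}$ with probability at least $1/2$. Under $\mathbb P$, this probability is at least $3/8$. The lower bound follows from
$$\vartheta_{R+1}=\exp\{-C_0R(2d+2)^R\}\ge\exp(-C^R).$$
In particular, error $p^{-1/4}$ requires $R\ge c\log\log p$.

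**Step 4: sufficiency.** On $\|b\|\le B+1$, (A1) shows that the Hessian of the expected logistic loss lies between $cI$ and $CI$ and is $C$-Lipschitz. In each of $R=O(\log\log p)$ rounds, use $\lfloor K/R\rfloor$ fresh sites. Each reports the gradient and Hessian of one patient's loss at the current iterate. These have $\ell_1$ sensitivity $O(p^2)$, so Laplace noise of scale $Cp^2$ ensures privacy.

The averages have mean squared Frobenius error at most $Cp^6R/K\le CR/p$. With probability tending to one, all these errors are at most $p^{-1/3}$. A bounded number of projected gradient steps then reaches any fixed neighborhood of $\beta$. Subsequent Newton iterates satisfy
$$\|b_{l+1}-\beta\|\le C(\|b_l-\beta\|^2+p^{-1/3}),$$
and reach error $p^{-1/4}$ in $O(\log\log p)$ steps. ∎

### A.5 Proof of Theorem 4

Fix $d=\lceil8(\kappa+2)\rceil$ and $\vartheta_0=B/2$. Consider a scalar covariate $t$ with density $\nu\phi$ and coefficient $\vartheta$, and let $b\sim N(0,\tau^2)$ have density $\phi_\tau$. Put
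$$\Gamma_j(b)=\int t^jg(\vartheta t+b)\nu(t)\phi(t)\,dt,\qquad \Gamma=(\Gamma_0,\dots,\Gamma_d).$$
For each outcome pattern, the moments of degree at most $d$ of a site's $n$ covariates are determined by the finitely many numbers
$$\int t^j\nu\phi\quad(0\le j\le d),\qquad E\prod_{j=0}^d\Gamma_j(b)^{m_j}\quad\Big(1\le\sum_jm_j\le n\Big). \tag{8}$$
The aim is to change $\vartheta$ while keeping (8) fixed.

**Step 1: choice of a base density.** Start from the function $\nu$ of Appendix A.4, with the present $d$ and a fixed large $L$. Choose points $v_l\in\mathbb R^{d+1}$ at which polynomial interpolation of degree $n$ is uniquely solvable, and equally many distinct real numbers $b_l$.

The functions $t^j$ and $t^jg(\vartheta_0t+b_l)$, $j\le d$, are linearly independent on $[-1,1]$, because the logistic factors have disjoint infinite sets of poles. Hence there is a bounded $d$-flat function $a$ supported in $[-1,1]$ such that adding $\epsilon a$ to $\nu$ adds $\epsilon v_l$ to $\Gamma(b_l)$ for every $l$.

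The interpolation determinant at the perturbed points is a polynomial in $\epsilon$. Its leading coefficient is the determinant at the points $v_l$, which is nonzero. Take a small $\epsilon>0$ that is not a root, and put $\nu_0=\nu+\epsilon a$. Then $0\le\nu_0\le5/2$ and $\nu_0\ge1/4$ on $[-1,1]$. Moreover, no nonzero polynomial of degree at most $n$ vanishes on the corresponding curve $\Gamma(\mathbb R)$.

**Step 2: surjectivity.** At $(\vartheta_0,\nu_0)$, the derivative of (8) with respect to bounded perturbations of $\nu_0$ on $[-1,1]$ is surjective.

Suppose otherwise. Then there are polynomials $T(t)$ and $\mathcal P(\Gamma)$, not both zero, with $\deg\mathcal P\le n$ and $\mathcal P(0)=0$, such that
$$T(w/\vartheta_0)+\sum_{j=0}^d(w/\vartheta_0)^jI_j(w)=0 \tag{9}$$
for $|w|\le\vartheta_0$. Here
$$I_j(w)=\int\mathcal R_j(b)\phi_\tau(b)g(w+b)\,db,\qquad \mathcal R_j(b)=(\partial_j\mathcal P)(\Gamma(b)).$$
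By analyticity, (9) holds on the strip $|\operatorname{Im}w|<\pi$.

Since $\nu_0$ is supported in $[-L,L]$, each $\mathcal R_j$ is holomorphic and $2\pi i$-periodic on $\operatorname{Re}b>\vartheta_0L$. Fix a real $w<-\vartheta_0L$, and continue (9) upward to $w+2\pi im$. Along the way, $m$ poles of the logistic factor, each of residue one, cross the contour of integration. The continued value of $I_j$ is
$$I_j(w)+2\pi i\,\mathcal R_j(-w+\pi i)\,\Theta_m,\qquad \Theta_m=\sum_{l=1}^m\phi_\tau\big(w+(2l-1)\pi i\big).$$
For large $m$, the last term of $\Theta_m$ dominates, so $|\Theta_m|\ge e^{cm^2}$. Dividing the continued identity by $\Theta_m$ gives
$$\sum_{j=0}^d\Big(\frac{w+2\pi im}{\vartheta_0}\Big)^j\mathcal R_j(-w+\pi i)\longrightarrow0\qquad(m\to\infty).$$
The left side is a polynomial in $m$, so every $\mathcal R_j(-w+\pi i)$ is zero. As $w<-\vartheta_0L$ was arbitrary, analyticity gives $\mathcal R_j=0$ on $\mathbb R$. Step 1 then gives $\partial_j\mathcal P=0$ for all $j$. Thus $\mathcal P=0$, and $T=0$ by (9), a contradiction.

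**Step 3: indistinguishability.** Apply the implicit function theorem in a finite-dimensional space of perturbations on which the derivative is bijective. For every $\vartheta_1$ near $\vartheta_0$, it gives a function $0\le\nu_1\le3$ such that $(\vartheta_1,\nu_1)$ has the same values (8). Moreover, $\nu_1\to\nu_0$ uniformly as $\vartheta_1\to\vartheta_0$.

For a uniform unit vector $u\in\mathbb R^p$ and $j=0,1$, take $\beta=\vartheta_ju$ and covariate density $\nu_j(u^\top x)$ relative to $N(0,I_p)$. Both laws satisfy the conditions in Appendix A.3. The difference $\Delta$ of the two site densities is bounded and is $d$-flat in $(u^\top x_1,\dots,u^\top x_n)$.

By group privacy, a site's message is $(n\varepsilon,ne^{n\varepsilon}\delta)$-private with respect to its whole dataset. Apply Lemma 4, and then Lemma 3 with $m=n$, $p_0=p$ and $\varrho=p^{-1/4}$. Summing over sites, the mean total variation distance between the two transcript laws is at most
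$$CKp^{-\kappa-2}+e^{n\varepsilon}\|\Delta\|_1 .$$
Fix $\vartheta_1\ne\vartheta_0$, independently of $p$, so that the second term is below $1/8$. For large $p$ and some $u$, the distance is then below $1/4$. Under one of the two models, the error is at least $|\vartheta_1-\vartheta_0|/2$ with probability at least $3/8$. ∎

## References

Auddy, A., Peng, X. and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9.

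Hanada, K., Shimokawa, T. and Maruo, K. (2026). Differentially private one-shot federated inference for linear mixed models via lossless likelihood reconstruction. arXiv:2604.00410.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing* 40.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.

Limpoco, M. A. A., Faes, C. and Hens, N. (2025). Federated mixed effects logistic regression based on one-time shared summary statistics. *Biometrical Journal*.

Luo, C. et al. (2022). DLMM as a lossless one-shot algorithm for collaborative multi-site distributed linear mixed models. *Nature Communications* 13.

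Sim, C. H. (1993). First-order autoregressive logistic processes. *Journal of Applied Probability* 30.

Smith, A., Thakurta, A. and Upadhyay, J. (2017). Is interaction necessary for distributed private learning? *IEEE Symposium on Security and Privacy*.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Wang, D., Hu, L., Zhang, H., Gaboardi, M. and Xu, J. (2019). Estimating smooth GLM in non-interactive local differential privacy model with public unlabeled data. arXiv:1910.00482.

Yan, Z. et al. (2023). A privacy-preserving and computation-efficient federated algorithm for generalized linear mixed models to analyze correlated electronic health records data. *PLoS ONE* 18.

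Zheng, K., Mou, W. and Wang, L. (2017). Collect at once, use effectively: making non-interactive locally private learning possible. *ICML*.
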